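# Can Your RL Agent Learn with Finite Effort? A Critical Dimension for Occupancy Measure Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Effort of Sequential Learning (ESL) of Nkhumise, Basu, Prescott and Gilra measures an RL algorithm by the Wasserstein length of its trajectory of occupancy measures. In a continuous environment this length is an infinite series. We ask whether an algorithm that learns can make the series converge, and show that the answer changes at dimension two. If the state-action space has box dimension below two, there is a no-regret algorithm whose expected length is bounded independently of the reward, the transitions and the horizon. In dimension exactly two, we give a two-step MDP in which every no-regret algorithm travels an infinite distance, almost surely, for a generic Lipschitz reward. The same holds in an elementary MDP with two state coordinates and one action coordinate. The upper bound comes from a theorem on chasing nested convex sets whose cost depends on neither the ambient dimension nor the number of sets.

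## 1 Introduction

Regret records how much reward a Reinforcement Learning (RL) algorithm loses, but says little about how its behaviour changes on the way. Nkhumise et al. (2024) proposed to measure this change by the 1-Wasserstein length of the path traced by the occupancy measures of successive policies. Their index, ESL, divides this length by the distance between the endpoints. They compute it over finite runs, in gridworlds and in a binned version of Mountain Car.

In a continuous environment with noisy rewards, learning generally never terminates. The trajectory can then approach an optimum and still have infinite length, in which case ESL diverges as training continues. This raises a question that precedes any comparison of algorithms: *is it possible to learn with finite effort at all?*

Our answer rests on two observations. *First*, learning narrows down a convex set of occupancy measures that could still be optimal, and the agent must follow this set. *Second*, these sets lie in an infinite-dimensional space, where the cost of following them depends on the dimension of the underlying state-action space.

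**Contributions.** *1. Finite effort below dimension two.* We give a no-regret algorithm whose expected length is bounded in terms of the state-action space alone. It applies to arbitrary known transitions and to unknown Lipschitz transitions (Section 3.1).

*2. Infinite effort in dimension two.* We exhibit one environment in which the ESL of every no-regret algorithm diverges almost surely for a generic reward, even if the transitions are known (Section 3.2).

*3. Dimension-free chasing.* The published bounds for chasing nested convex sets that we know of grow with the dimension or with the number of sets. Both are infinite here, and we remove both dependences (Section 4).

## 2 Preliminaries

**Markov Decision Processes.** We consider episodic MDPs with horizon $H$. The admissible state-action pairs form a compact metric space $\mathcal Z\subseteq\mathcal S\times\mathcal A$ with metric $d_{\mathcal S}+d_{\mathcal A}$. The unknown mean reward lies in the set $\mathcal R$ of 1-Lipschitz functions $\mathcal Z\to[0,1]$, which is complete in the supremum norm. Observed rewards are Bernoulli. A policy is any randomized rule for acting during an episode. In particular, it may be a *mixture*, which draws one of several policies when the episode starts.

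**Occupancy Measure.** The occupancy measure of $\pi$ is $v_\pi=\frac1H\sum_{h=1}^H\mathrm{Law}(s_h,a_h)$. It is affine under mixtures. We write $J^\pi_r=\int r\,dv_\pi$ and $\mathrm{gap}_r(\pi)=\sup_{\pi'}J_r^{\pi'}-J_r^\pi$.

**Wasserstein Distance.** The space $\mathcal P(\mathcal Z)$ of probability measures is compact under
$$\mathcal W_1(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): f\text{ is 1-Lipschitz}\Big\}.$$

**Dimension.** Let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal Z$. We use the upper box dimension $\dim\mathcal Z=\limsup_{\varepsilon\to0}\log\mathcal N(\varepsilon)/\log(1/\varepsilon)$.

## 3 A Critical Dimension for the Effort of Learning

An algorithm chooses the policy $\pi_k$ of episode $k=0,1,\dots$ from the earlier episodes. It is *no-regret* if $\frac1N\sum_{k<N}\mathbb E\,\mathrm{gap}_r(\pi_k)\to0$ for each $r\in\mathcal R$. No rate and no uniformity in $r$ are required.

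**Definition 1** (Effort; Nkhumise et al., 2024). The length and the ESL of the first $N$ updates are
$$C_N=\sum_{k<N}\mathcal W_1(v_{\pi_k},v_{\pi_{k+1}}),\qquad \eta_N=\frac{C_N}{\mathcal W_1(v_{\pi_0},v_{\pi_N})}.$$
We call $C=\lim_N C_N$ the *total effort*.

### 3.1 Below dimension two

We only need enough prior knowledge of the transitions to know which policies to try.

**Definition 2** (Policy covers). A class of MDPs on $\mathcal Z$ has *policy covers* if, for every $\varepsilon>0$, there is a finite list of policies with the following property. In each MDP of the class, each occupancy measure is within $\varepsilon$ of that of a mixture from the list.

Any single transition model has policy covers, by compactness. So does the class of all horizon-$H$ MDPs on $\mathcal S\times\mathcal A$ whose kernel is $L$-Lipschitz into $\mathcal W_1$ (Appendix A.1).

**Proposition 1** (Finite effort). *If $\dim\mathcal Z<2$, there is a finite constant $C_{\mathcal Z}$, depending only on the metric space $\mathcal Z$, such that the following holds. For every class with policy covers there is an algorithm with*
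$$\mathbb E\,C\le C_{\mathcal Z}\qquad\text{and}\qquad \mathbb E\,\mathrm{gap}_r(\pi_k)\to0,$$
*uniformly over the class and over $r\in\mathcal R$.* (Proof in Appendix A.1)

The trajectory therefore converges almost surely to a measure of optimal value. Unless $\pi_0$ is already optimal, ESL has a finite limit.

### 3.2 In dimension two

Let $E\subseteq[0,1]$ be a nonempty compact set without isolated points. The MDP $\mathbb M_E$ has two steps:

1. At the initial state $s_1$, the agent chooses $a\in E$ and moves to the state $(a,\omega)$, where $\omega$ is uniform on $[0,1]$.
2. At that state, it chooses $b\in[0,1]$.

Distances are $\ell_1$ distances, and $s_1$ is at distance 2 from the other states. Thus $\dim\mathcal Z=2+\dim E$.

**Proposition 2** (Infinite effort). *For every no-regret algorithm in $\mathbb M_E$, there is a dense $G_\delta$ set of rewards $r\in\mathcal R$ for which, almost surely, $C=\infty$ and $\eta_N\to\infty$.* (Proof in Appendix A.2)

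The set $E=\{\sum_{i\ge1}x_i4^{-i^2}:x_i\in\{0,1\}\}$ gives $\dim\mathcal Z=2$. Hence the threshold in Proposition 1 is sharp, including its endpoint. The choice $E=[0,1]$ gives an MDP with linear dynamics, uniform noise, and the same numbers of state and action coordinates as Mountain Car.

## 4 Geometric Challenges and Solutions

**Definition 3** (Chasing). A *request sequence* is a decreasing sequence $K_0\supseteq K_1\supseteq\cdots$ of nonempty closed convex subsets of a given compact convex set. A *chasing rule* selects $x_t\in K_t$ as a function of $K_0,\dots,K_t$. Its *cost* is the sum of the distances between consecutive selections.

**Proposition 3** (Chasing in Wasserstein space). *If $\dim\mathcal Z<2$, some rule has uniformly bounded cost on all request sequences in $(\mathcal P(\mathcal Z),\mathcal W_1)$. If $\mathcal Z=[0,1]^2$, no rule does.* (Proof in Appendix A.3)

### 4.1 Infinitely many requests in infinitely many dimensions

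A natural selection is the Steiner point, which is the expected maximizer of a Gaussian linear function. Its analysis loses a factor $\sqrt{\log T}$ over $T$ requests, and this loss is real (Bubeck et al., 2020). The next result avoids it. Write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\Pi_n$ for the projection onto the first $n$ coordinates.

**Proposition 4** (Dimension-free chasing). *Let $\mathcal K,\mathcal F\subset\mathbb R^d$ be compact convex subsets of the ball $\{|x|\le1/2\}$, with $\mathcal F$ symmetric. Suppose that, for some $B,\alpha>0$,*
$$\mathbb E\max_{x\in\mathcal K}\langle G,x\rangle\le B,\qquad |x-\Pi_nx|\le Bn^{-\alpha}\quad(x\in\mathcal K\cup\mathcal F,\ n\ge1).$$
*Measure distances by $\|x\|=\max_{f\in\mathcal F}\langle f,x\rangle$. Then some rule has cost at most $V(B,\alpha)<\infty$ on every request sequence in $\mathcal K$.* (Proof in Appendix A.4)

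By duality, a lower bound on the optimal cost $V$ is certified by a process of test functions. This process cannot oscillate often in directions where the current set is wide, since a rule could then profit by betting against it. In directions where the set is thin, we can cheaply enlarge the Gaussian noise, which damps the Steiner point. Together these facts give $V\le O(\sqrt{\log(2+V)})$.

### 4.2 When one scale is not enough

On a grid of $n$ cells in dimension $D$, the Hadamard lower bound of Bubeck et al. (2020) has order $n^{1/2-1/D}$. For $D=2$ this is only a constant. We superpose $J$ scales, each with amplitude about $J^{-1/2}$. Their amplitudes add in $L^2$, while their costs add linearly. The resulting measures can be realized by feedback rules.

**Proposition 5** (Encoding signs in feedback rules). *For every $M$ there are $T$, numbers $c_1,\dots,c_T\in(0,1]$ with $\sum_tc_t\ge M$, and, for each $\xi\in\{\pm1\}^T$,*

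- *a Lipschitz function $F_\xi:[0,1]\to[0,1]$,*
- *1-Lipschitz functions $\varphi_{t,\xi}$ on $[0,1]^2$ that vanish on the boundary and depend on $\xi$ only through $\xi_1,\dots,\xi_{t-1}$,*

*such that, for all $t$ and $\xi$,*
$$\xi_t\int_0^1\varphi_{t,\xi}(\omega,F_\xi(\omega))\,d\omega\ \ge\ c_t.$$
(Proof in Appendix A.5)

In $\mathbb M_E$, the first action selects $\xi$ and the second follows $F_\xi$. Reward perturbations of rapidly decreasing size then reveal the signs one at a time.

## 5 Related Works

Nkhumise et al. (2024) introduced ESL, related occupancy distances to regret, and bounded the error of estimating the length from rollouts. Other measures of policy change include switching costs (Bai et al., 2019), metric movement costs in bandits (Koren et al., 2017), and policy churn (Schaul et al., 2022). To our knowledge, *whether no-regret learning in continuous MDPs is compatible with finite Wasserstein length has not been studied*.

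Convex body chasing is due to Friedman and Linial (1993). Its nested version was studied by Bansal et al. (2018), Argue et al. (2019) and Bubeck et al. (2020). The last of these is closest to our work. It bounds the movement of the Steiner point in the Euclidean unit ball by $O(\min\{d,\sqrt{d\log T}\})$, and places the competitive ratio in $\ell_1^d$ between $\Omega(\sqrt d)$ and $O(\sqrt d\log d)$. We build on its Steiner point estimate and its Hadamard adversary. *The growing noise and the self-bounding duality argument are what remove the dependence on $d$ and $T$.*

Several classical ideas enter the proofs. These are optimal designs (Kiefer and Wolfowitz, 1960), the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011), Doob's upcrossing strategy, and Kashin-type embeddings by sign matrices (Schechtman, 1981). The stopped superposition of scales follows the pattern of the planar matching lower bound of Ajtai et al. (1984), where dimension two is also critical. Nested reward perturbations appear in lower bounds for continuum-armed bandits (Kleinberg, 2004).

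## 6 Discussion and Future Works

Below dimension two, an algorithm whose ESL diverges is making avoidable movements. From dimension two on, the environment can force divergence. An ESL value in a continuous task should therefore be reported together with its stopping accuracy and bin size.

The results have limits. Our algorithm plays mixtures and uses a nonconstructive chasing rule, and we prove no regret rate for it. The generic set in Proposition 2 depends on the algorithm, and the proof uses that the algorithm also learns rewards with tied optima. The threshold concerns the worst environment of a given dimension, so a particular higher-dimensional environment may still allow finite effort. It would be interesting to characterize those environments and to find an efficient rule for Proposition 4.

## A Theoretical Analysis

Propositions 4 and 5 are proved without using the others. Proposition 3 uses both, Proposition 1 uses Proposition 3, and Proposition 2 uses Proposition 5. Auxiliary notation is local to each subsection.

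### A.1 Proof of Proposition 1

**The algorithm.** Let $\Delta=\operatorname{diam}\mathcal Z$, and let $V$ bound the cost of the rule from Proposition 3. Put $\varepsilon_j=2^{-j}$, and let $\Gamma_j$ be a policy cover of accuracy $\varepsilon_j$. Start with any base policy $b_0$.

Throughout stage $j\ge1$, play the mixture $(1-\varepsilon_j)b_{j-1}+\varepsilon_j\mathrm{Unif}(\Gamma_j)$. From the rollouts, form estimates $\hat v_\pi$ and $\hat J^\pi$ for $\pi\in\Gamma_j$, rounded to fixed finite sets. Call the stage *good* if all these estimates have error at most $\varepsilon_j$. Empirical measures on a compact space converge in $\mathcal W_1$ uniformly over the underlying law. We can thus fix a finite stage length for which the stage is good with probability at least $1-\varepsilon_j$ in every MDP.

Let $Q_j$ be the set of $x\in\mathcal P(\mathcal Z)$ for which some probability vector $p$ on $\Gamma_j$ satisfies
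$$\mathcal W_1\Big(x,\sum_\pi p_\pi\hat v_\pi\Big)\le2\varepsilon_j,\qquad \sum_\pi p_\pi\hat J^\pi\ge\max_\pi\hat J^\pi-3\varepsilon_j.\tag{1}$$
This set is nonempty, closed and convex. Starting from $K_0=\mathcal P(\mathcal Z)$, give the request $K_j=K_{j-1}\cap Q_j$ to the chasing rule. If this intersection is empty, restart the rule with $K_j=Q_j$. Let $x_j$ be the rule's selection, and let $b_j$ be a mixture $p$ witnessing (1) for $x_j$. Because of the rounding, all these choices are measurable.

**Regret.** Fix a maximizer $v^*$ of $\int r\,dv$ over the closure of the set of occupancy measures. Some mixture from $\Gamma_j$ is within $\varepsilon_j$ of $v^*$, and hence is $\varepsilon_j$-optimal. If stage $j$ is good, it follows that
$$v^*\in Q_j,\qquad \mathcal W_1(v_{b_j},x_j)\le3\varepsilon_j,\qquad \mathrm{gap}_r(b_j)\le6\varepsilon_j.$$
The expected gap during stage $j+1$ is therefore at most $8\varepsilon_j$.

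**Effort.** Between two consecutive starts of the rule, endpoints included, some stage is bad, since otherwise the intersection would contain $v^*$. So there are at most twice as many restarts as bad stages, and at most 2 in expectation. This gives
$$\mathbb E\sum_{j\ge1}\mathcal W_1(x_j,x_{j+1})\le3V+2\Delta.$$
The occupancy measure played in stage $j+1$ has expected distance at most $(3+2\Delta)\varepsilon_j$ from $x_j$. The policy changes only between stages, and the first change costs at most $\Delta$. Hence $\mathbb E\,C\le3V+7\Delta+6$. ∎

**Lipschitz kernels have policy covers.** For any 1-Lipschitz reward, backward induction shows that the optimal $Q$-functions are $\Lambda$-Lipschitz, where $\Lambda=\sum_{i<H}L^i$. Take a finite Borel partition of $\mathcal S$ into cells of diameter at most $\rho$, and a finite $\rho$-net of $\mathcal A$. List all policies that assign a net action to each step and cell.

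Acting greedily at one representative of each cell, and rounding to the net, loses at most $3\Lambda\rho$ per step. Thus every occupancy measure $v$ and every 1-Lipschitz $f$ satisfy $\int f\,dv\le\max_{\pi\text{ listed}}\int f\,dv_\pi+3\Lambda\rho$. By the minimax theorem, $v$ is within $3\Lambda\rho$ of a mixture from the list.

### A.2 Proof of Proposition 2

A reward is a pair of 1-Lipschitz functions $r_1(a)$ and $r_2(a,\omega,b)$ with values in $[0,1]$. Coupling the Bernoulli observations gives
$$d_{TV}\big(\mathrm{Law}_r(\pi_0,\dots,\pi_n),\ \mathrm{Law}_{r'}(\pi_0,\dots,\pi_n)\big)\le2n\|r-r'\|_\infty.\tag{2}$$
So $\mathbb P_r(C>\Lambda)=\sup_n\mathbb P_r(C_n>\Lambda)$ is lower semicontinuous in $r$, and
$$\mathcal U_\Lambda=\{r\in\mathcal R:\mathbb P_r(C>\Lambda)>1-1/\Lambda\}$$
is open. We show that it is dense. By Baire's theorem, $\bigcap_{\Lambda\in\mathbb N}\mathcal U_\Lambda$ is then a dense $G_\delta$ set on which $C=\infty$ almost surely. Since $\eta_N\ge C_N/\operatorname{diam}\mathcal Z$, this proves the proposition.

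**Step 1: Creating ties.** Fix $r$. After shrinking it slightly towards $1/2$, we may assume that its values lie in $(0,1)$ and that $r_1,r_2$ have Lipschitz constants below 1. Put
$$V(a,\omega)=\max_br_2(a,\omega,b),\qquad U(a)=\int_0^1V(a,\omega)\,d\omega.$$
Let $a^*$ maximize $r_1+U$, with maximum $Q^*$, and let $b^*$ maximize $r_2(a^*,0,\cdot)$. For small $\tau>0$, define
$$r_1'=\min\{r_1,\ Q^*-\tau-U\},\qquad r_2'=\min\{r_2,\ V-\tau\}.$$
This changes the reward by at most $\tau$ and preserves the strict bounds on values and Lipschitz constants.

Under $r'$, a second action is optimal wherever $r_2\ge V-\tau$, which includes a neighbourhood of $(a^*,0,b^*)$. A first action is optimal wherever $r_1+U\ge Q^*-\tau$, which includes a neighbourhood of $a^*$. Since $E$ has no isolated points, there are $\ell\in(0,1/2)$, an infinite set $E_0\subseteq E$, and an interval $I=[b_0,b_0+\ell]$ such that

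- every $a\in E_0$ is an optimal first action, and
- every $b\in I$ is optimal at every state in $E_0\times[0,2\ell]$.

**Step 2: Planting the feedback rules.** Apply Proposition 5 with $M>16\Lambda/\ell^2$. Choose distinct points $a_\xi\in E_0$ and a Lipschitz function $F:E\times[0,1]\to I$ with
$$F(a_\xi,\omega)=b_0+\ell F_\xi(\omega/\ell)\qquad(\omega\le\ell).$$
Let $w:[0,1]\to[0,1]$ be Lipschitz, equal to 1 on $[0,\ell]$ and to 0 on $[2\ell,1]$. For a sign string $\sigma$ of length $t\le T$, let $A_\sigma=\{a_\xi:\xi\text{ extends }\sigma\}$, and define
$$r_1^\sigma=r_1'-\sum_{i=1}^t\delta_i\operatorname{dist}(a,A_{\sigma_{\le i}}),\qquad r_2^\sigma=r_2'-\delta_0\,w(\omega)\,|b-F(a,\omega)|.$$
We will have $0<\delta_t\le\delta_{t-1}/2$. Fix $\delta_0$ so small that all these rewards lie in $\mathcal R$ and are as close to $r'$ as desired.

Some policy that is optimal for $r'$ pays none of the penalties: it chooses $a\in A_\sigma$, and then $b=F(a,\omega)$ whenever $\omega\le2\ell$. So for $t\ge1$ and every policy $\pi$,
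$$2\,\mathrm{gap}_{r^\sigma}(\pi)\ge\delta_0\,\mathbb E_\pi\big[w(\omega)|b-F(a,\omega)|\big]+\delta_t\,\mathbb E_\pi\operatorname{dist}(a,A_\sigma).\tag{3}$$

On second-step pairs with $(\omega,b)\in[0,\ell]\times I$, set
$$\Phi_{t,\xi}(\omega,b)=\ell\,\varphi_{t,\xi}\big(\omega/\ell,\,(b-b_0)/\ell\big).$$
Extended by zero, this is a 1-Lipschitz function on $\mathcal Z$. Take $\sigma=\xi_{\le t}$, and let $a'$ be a point of $A_\sigma$ nearest to $a$. Since $\omega$ is independent of $a'$, Proposition 5 gives
$$\xi_t\,\mathbb E_\pi\Phi_{t,\xi}(\omega,F(a',\omega))\ge\ell^2c_t.$$
Moreover,
$$|\Phi_{t,\xi}(\omega,b)-\Phi_{t,\xi}(\omega,F(a',\omega))|\le w(\omega)|b-F(a,\omega)|+\mathrm{Lip}(F)\operatorname{dist}(a,A_\sigma).$$
The second step carries half of the mass of $v_\pi$. By (3), once $\delta_t$ is fixed, every policy with a sufficiently small gap under $r^\sigma$ satisfies
$$\xi_t\int\Phi_{t,\xi}\,dv_\pi\ge\ell^2c_t/4.\tag{4}$$

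**Step 3: Revealing the signs one at a time.** Fix $\varepsilon>0$ with $4/M+(2T+8)\varepsilon<1/\Lambda$, and put $n_0=0$. Given $n_{t-1}$, choose $\delta_t\le\delta_{t-1}/2$ with $4n_{t-1}\delta_t\le\varepsilon$.

The sum of the expected gaps under the $2^t$ rewards $r^\sigma$ with $|\sigma|=t$ has Cesàro limit zero. By Markov's inequality, there is $n_t>n_{t-1}$ such that $\pi_{n_t}$ satisfies (4) with probability at least $1-\varepsilon$ under each of them.

For a full string $\xi$, we have $\|r^\xi-r^{\xi_{<t}}\|_\infty\le2\delta_t$. By (2),
$$d_{TV}\big(\mathrm{Law}_{r^\xi}(\pi_0,\dots,\pi_{n_{t-1}}),\ \mathrm{Law}_{r^{\xi_{<t}}}(\pi_0,\dots,\pi_{n_{t-1}})\big)\le\varepsilon.\tag{5}$$
Hence, under $r^\xi$, with probability at least $1-2T\varepsilon$, the policy $\pi_{n_t}$ satisfies (4) for every $t$.

**Step 4: Forcing movement.** Draw $\xi$ uniformly and run the algorithm on $r^\xi$. Let $S_t\in\{\pm1\}$ be the sign of $\int\Phi_{t,\xi}\,dv_{\pi_{n_{t-1}}}$, with $S_t=1$ at zero, and put $Y_t=\xi_tS_t$. If $Y_t=-1$ and $\pi_{n_t}$ satisfies (4), then
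$$\mathcal W_1(v_{\pi_{n_{t-1}}},v_{\pi_{n_t}})\ge\ell^2c_t/4.$$

For $s<t$, the product $Y_sS_t$ is a function of $\xi_{<t}$ and $\pi_0,\dots,\pi_{n_{t-1}}$. It would be independent of $\xi_t$ if the reward were $r^{\xi_{<t}}$. Thus (5) gives $|\mathbb E\,Y_sY_t|\le2\varepsilon$. Writing $\bar M=\sum_tc_t\ge M$, we obtain
$$\mathbb E\Big(\sum_tc_tY_t\Big)^2\le\bar M+2\varepsilon\bar M^2.$$
So $\sum_tc_tY_t\le\bar M/2$ with probability at least $1-4/M-8\varepsilon$, and in that case $\sum_{t:Y_t=-1}c_t\ge M/4$.

Altogether, $C\ge\ell^2M/16>\Lambda$ with probability greater than $1-1/\Lambda$. The same bound holds for at least one fixed $\xi$, and then $r^\xi\in\mathcal U_\Lambda$. ∎

### A.3 Proof of Proposition 3

**Compactness.** The set of all chasing rules is a product of compact sets, one for each finite request sequence. A cost bound on a finite sequence is a closed condition. By Tychonoff's theorem, a bound is achievable on all sequences as soon as it is achievable on each finite family of finite sequences. We may pad sequences to a common length by repeating their last set.

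**Reduction to a net.** Scale $\mathcal Z$ to have diameter at most 1. Choose $D\in(\dim\mathcal Z,2)$ and $2^{-j}$-nets $Z_j$ with $|Z_j|\le c\,2^{jD}$ and $|Z_0|=1$. A partition of unity gives a continuous affine map $\mathcal P(\mathcal Z)\to\mathcal P(Z_J)$ that moves each measure by at most $2^{1-J}$.

On sequences with $T$ steps, we can chase the images of the requests and lift each selection back. The additional cost is at most $T2^{2-J}$, which is at most 1 for large $J$. So it suffices to chase in $\mathcal P(Z_J)$ with a bound independent of $J$.

**Embedding.** Give each $z\in Z_j$ a parent $z^-\in Z_{j-1}$ within distance $2^{1-j}$. For $\mu\in\mathcal P(Z_J)$, let $\mu_j$ be its image on $Z_j$ under the ancestor map. Put $a=(2-D)/4$. For such $\mu$ and for 1-Lipschitz $f$, define vectors indexed by $1\le j\le J$ and $z\in Z_j$:
$$\hat\mu_{j,z}=2^{-aj}\mu_j(z),\qquad \hat f_{j,z}=2^{aj}\big(f(z)-f(z^-)\big).$$
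Telescoping gives $\langle\hat f,\hat\mu-\hat\nu\rangle=\int f\,d(\mu-\nu)$. So the set $\mathcal F=\{\hat f\}$ induces the distance $\mathcal W_1$ on $\mathcal K=\{\hat\mu\}$.

The $j$th block of $\hat\mu$ has Euclidean norm at most $2^{-aj}$. The $j$th block of $\hat f$ has norm at most
$$2^{aj}\,2^{1-j}\sqrt{c\,2^{jD}}=2\sqrt c\,2^{-aj}.$$
The first $j$ blocks contain $O(2^{jD})$ coordinates, so both sets have tails $O(n^{-a/D})$. Finally,
$$\mathbb E\max_\mu\langle G,\hat\mu\rangle\le\sum_{j\ge1}2^{-aj}\sqrt{2\log|Z_j|}<\infty.$$
None of these bounds depends on $J$. After rescaling by constants, Proposition 4 applies.

**The square.** Apply Proposition 5. Let $K_t$ be the convex hull of the laws of $(\omega,F_{\xi'}(\omega))$ over all $\xi'$ extending $\xi_{\le t}$. Given the selection $x_{t-1}$, choose $\xi_t$ so that $\xi_t\int\varphi_{t,\xi}\,dx_{t-1}\le0$. Step $t$ then costs at least $c_t$. The total is at least $M$, which is arbitrary. ∎

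### A.4 Proof of Proposition 4

Implied constants depend only on $B$ and $\alpha$. Write
$$\operatorname{osc}_K(\phi)=\max_{x,y\in K}\langle\phi,x-y\rangle.$$
All vectors in $\mathcal K-\mathcal K$ and $\mathcal F-\mathcal F$ have norm at most 1. Let $n(\varepsilon)$ be the least $n\ge1$ such that $|x-\Pi_nx|\le\varepsilon$ for all of them. Then $n(\varepsilon)\le\varepsilon^{-O(1)}$ for $\varepsilon\le1/2$.

Fix $T$, and let $V\le T$ be the optimal worst-case cost on sequences $K_0,\dots,K_T$. By the compactness argument of Appendix A.3, this optimum is attained, and it suffices to bound it independently of $T$ and $d$. We may assume $V\ge1$.

#### A.4.1 Duality

By compactness, there is a finite family of sequences on which every rule has worst-case cost at least $V-1$. The rules on this family form a compact convex set, and cost is convex and continuous in the rule. The minimax theorem gives a distribution on the family under which every rule has expected cost at least $V-1$.

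Now write each distance as a maximum over $\mathcal F$, and apply the minimax theorem again. This gives vectors $f_t\in\mathcal F$, each a function of $K_0,\dots,K_t$, such that
$$\mathbb E\sum_{t=1}^T\langle f_t,x_t-x_{t-1}\rangle\ \ge\ V-1\ \ge\ 0\qquad\text{for every rule }x.\tag{6}$$
We call this sum the *signed cost*. A rule may use $f_t$ when selecting $x_t$. Put $f_0=0$.

#### A.4.2 The test functions rarely change

For $\theta\in(0,1/2]$, define a lazy copy $f^\theta$ of $f$ as follows. Start with $f_0^\theta=0$. At time $t\ge1$, if $\operatorname{osc}_{K_{t-1}}(f_t-f^\theta_{t-1})>\theta$, *update* it to $f_t^\theta=f_t$. Otherwise keep $f^\theta_t=f^\theta_{t-1}$.

**Lemma 1.** *The expected number of updates is at most $V\theta^{-O(1)}$.*

*Proof.* Put
$$n=n(\theta/4),\quad \rho=\frac{\theta}{4\sqrt n},\quad q=\frac{\theta^2}{16n},\quad n'=n(q/2),\quad \beta=\frac q{2n'},\quad \delta=\frac\beta{16}.$$
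All these numbers and their reciprocals are at most $\theta^{-O(1)}$. For a request $K$, let
$$\Psi(K)=\max_{\nu\in\mathcal P(K)}\log\det\big(I+\operatorname{Cov}(\nu)/\rho^2\big)\in[0,\rho^{-2}].$$
Let $c_K$ and $\Sigma_K$ be the mean and covariance of a maximizer $\nu$. We record three properties, omitting the subscript $K$.

*(a) The points $c$ and $c+\Sigma e_i$ lie in $K$ for each coordinate vector $e_i$.*

Indeed, $c+\Sigma e_i$ is the mean of $\nu$ reweighted by the nonnegative density $1+\langle e_i,x-c\rangle$.

*(b) If $\phi\in\mathcal F-\mathcal F$ and $\operatorname{osc}_K(\phi)>\theta$, then $|\langle\phi,\Sigma e_i\rangle|\ge\beta$ for some $i\le n'$.*

The covariance of $(1-s)\nu+s\delta_x$ is $(1-s)\Sigma+s(1-s)(x-c)(x-c)^\top$. Optimality at $s=0$ gives, for every $x\in K$,
$$\langle x-c,(\rho^2I+\Sigma)^{-1}(x-c)\rangle\le\operatorname{tr}\big(\Sigma(\rho^2I+\Sigma)^{-1}\big)\le n+\frac{(\theta/4)^2}{\rho^2}=2n.$$
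Here the first $n$ diagonal entries are bounded by 1, and the rest by those of $\Sigma/\rho^2$. By Cauchy–Schwarz,
$$\theta^2<\operatorname{osc}_K(\phi)^2\le8n\big(\rho^2+\langle\phi,\Sigma\phi\rangle\big),$$
so $\langle\phi,\Sigma\phi\rangle\ge q$. Since $\langle\phi,\Sigma\phi\rangle\le\sum_{i\le n'}|\langle\phi,\Sigma e_i\rangle|+q/2$, property (b) follows.

*(c) If $K'\subseteq K$ and $\Psi(K)-\Psi(K')\le(\delta/7)^2$, then $|c-c'|+\|\Sigma-\Sigma'\|_{HS}\le\delta$, where $c'=c_{K'}$ and $\Sigma'=\Sigma_{K'}$.*

The average of the two maximizers is supported on $K$ and has covariance $\frac12(\Sigma+\Sigma')+\frac14(c-c')(c-c')^\top$. On positive definite matrices bounded by $2I$, the function $\log\det$ is $\frac14$-strongly concave in the Hilbert–Schmidt norm. The rank-one term adds at least $\log(1+|c-c'|^2/8)\ge|c-c'|^2/16$. Therefore
$$\tfrac12\big(\Psi(K)-\Psi(K')\big)\ge\tfrac1{32}\|\Sigma-\Sigma'\|_{HS}^2+\tfrac1{16}|c-c'|^2,$$
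which implies (c).

*Epochs.* Start a new epoch whenever $\Psi(K_t)$ has fallen by more than $(\delta/7)^2$ since the start of the current one. The number of epochs is at most $P=1+49/(\rho\delta)^2$. Within an epoch, let $c,\Sigma$ be those of its first request. By (a) and (c), every request of the epoch meets the closed Euclidean balls of radius $\delta$ around $c$ and around each $c+\Sigma e_i$.

*A betting rule.* Fix $i\le n'$. In each epoch, run two fresh copies of an optimal chasing rule on the intersections of the requests with the balls around $c$ and $c+\Sigma e_i$. This gives points $y_t^0,y_t^1\in K_t$, and each copy has cost at most $V$ during the epoch.

Put $u_t=\langle f_t,\Sigma e_i\rangle\in[-1,1]$. Keep a reference value $\bar u$, equal to $u_t$ at the start of the epoch, and *reset* it to $u_t$ whenever $|u_t-\bar u|\ge\beta/2$. With the current reference value, select
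$$x_t=(1-\lambda_t)y_t^0+\lambda_ty_t^1,\qquad\lambda_t=(1-\bar u)/2.$$
Inside an epoch,
$$\langle f_t,x_t-x_{t-1}\rangle\le\|y_t^0-y_{t-1}^0\|+\|y_t^1-y_{t-1}^1\|+(\lambda_t-\lambda_{t-1})\langle f_t,y_t^1-y_t^0\rangle.$$
The last term vanishes except at resets. We have $|\langle f_t,y^1_t-y^0_t\rangle-u_t|\le2\delta$. So at a reset from $\bar u$ to $\bar u'=\bar u+\Delta$, that term is at most
$$-\frac{\Delta\bar u'}2+\delta|\Delta|=\frac{\bar u^2-\bar u'^2}4-\frac{\Delta^2}4+\delta|\Delta|\le\frac{\bar u^2-\bar u'^2}4-\frac{\beta^2}{32}.$$
The squares telescope within the epoch, and entering an epoch costs at most 1. If $R_i$ is the total number of resets, (6) gives
$$0\le P(2V+2)-\frac{\beta^2}{32}\,\mathbb E R_i.$$

*Counting updates.* Let $s<t$ be consecutive update times, counting time 0 as one. At most $P$ such pairs lie in different epochs. For any other pair, $K_{t-1}$ is contained in the first request of their epoch. Applying (b) to $f_t-f_s$ gives $|u_t-u_s|\ge\beta$ for some $i\le n'$. This forces a reset of the $i$th rule during $(s,t]$. The expected number of updates is thus at most $P+\sum_{i\le n'}\mathbb ER_i\le V\theta^{-O(1)}$. ∎

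#### A.4.3 A Steiner point with growing noise

**Lemma 2.** *There is a constant $b\ge1$, depending only on $B$ and $\alpha$, with the following property. Put $\theta_k=2^{-bk}$. For every $k_*$ there is a rule $s$ such that, on every request sequence $K_0,\dots,K_T$ and for every $0\le k\le k_*$,*
$$\sum_{i=1}^m\langle\phi_i,s_{t_i'}-s_{t_i}\rangle\le O\big(2^{-k}\sqrt{\log(2+m)}\big)$$
*whenever the intervals $(t_i,t_i']$ are disjoint, $\phi_i\in\mathcal F-\mathcal F$, and $\operatorname{osc}_{K_{t_i}}(\phi_i)\le2\theta_k$.*

*Proof.* For each $k\le k_*$, maintain a list $L_k$, initially empty, and put
$$M_k=4^{-k}I+\sum_{\psi\in L_k}\psi\psi^\top.$$
On receiving $K_t$, keep appending vectors $\psi\in\mathcal F-\mathcal F$ with $\operatorname{osc}_{K_t}(\psi)\le2\theta_k$ and $\langle\psi,M_k^{-1}\psi\rangle>1$, until none is left. The list $L_0$ stays empty.

*The lists are short.* Each insertion at least doubles $\det M_k$. Let $k\ge1$, and split the coordinates at $n=n(2^{-k-1})$. Fischer's determinant inequality and the bound $\log\det(I+A)\le\operatorname{tr}A$ give
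$$|L_k|\log2\le\log\det(4^kM_k)\le n\log\big(1+4^k|L_k|\big)+|L_k|/4.$$
Hence $|L_k|\le2^{O(k)}$ at all times, whatever the value of $b$. Fix $b$ so that $|L_k|\le2^{(b-2)k}$.

*The rule.* Attach an independent standard Gaussian $g_\psi$ to each list entry. Using the lists after the insertions at time $t$, define
$$X_t=G+\sum_k2^k\sum_{\psi\in L_k}g_\psi\psi,\qquad s_t=\mathbb E\,\arg\max_{x\in K_t}\langle X_t,x\rangle.$$
The maximizer is almost surely unique, and $s_t\in K_t$.

*Variation of the maximum.* Fix the request sequence and a point $z\in K_T$. Put $h_t=\max_{x\in K_t}\langle X_t,x-z\rangle\ge0$. Shrinking the request can only decrease this maximum. Inserting $\psi$ into $L_k$ increases it by at most $2^{k+1}\theta_k|g_\psi|$. The sum $R$ of these bounds over all insertions satisfies $\|R\|_{L^2}\le\sum_{k\ge1}2^{1-k}=2$. Consequently,
$$Y:=\sum_{t=1}^T|h_t-h_{t-1}|\le\max_{x\in\mathcal K}\langle G,x-z\rangle+2R.$$
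The maximum on the right has mean at most $B$. It is 1-Lipschitz in $G$, so its variance is at most 1. Thus $\|Y\|_{L^2}\le B+5$.

*Thin directions.* After the insertions at time $t_i$, we have $\langle\phi_i,M_k^{-1}\phi_i\rangle\le1$. Equivalently,
$$\phi_i=2^{-k}u+\sum_{\psi\in L_k}a_\psi\psi\qquad\text{with}\quad|u|^2+\sum_\psi a_\psi^2\le1.$$
The Gaussian variable $Z_i=\langle u,G\rangle+\sum_\psi a_\psi g_\psi$ has variance at most 1. For every $t\ge t_i$, the derivative of $h_t$ in the direction $(u,a)$ of the Gaussian variables has mean $2^k\langle\phi_i,s_t-z\rangle$. Gaussian integration by parts gives $\langle\phi_i,s_t-z\rangle=2^{-k}\,\mathbb E[h_tZ_i]$. Since the intervals are disjoint,
$$\sum_i\langle\phi_i,s_{t_i'}-s_{t_i}\rangle\le2^{-k}\,\mathbb E\Big[Y\max_i|Z_i|\Big]\le O\big(2^{-k}\sqrt{\log(2+m)}\big),$$
where the last step is Cauchy–Schwarz. ∎

#### A.4.4 Closing the bound

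Choose $k_*\ge1$ with $T\theta_{k_*}\le1$, and let $s$ be the rule of Lemma 2. Put $f^{(0)}=0$ and $f^{(k)}=f^{\theta_k}$ for $k\ge1$. For all $k\ge0$ and $t\ge1$,
$$\operatorname{osc}_{K_{t-1}}\big(f_t-f_t^{(k)}\big)\le\theta_k.\tag{7}$$
Both $s_{t-1}$ and $s_t$ lie in $K_{t-1}$. Therefore
$$\sum_t\langle f_t,s_t-s_{t-1}\rangle\le1+\sum_{k<k_*}\sum_t\big\langle f_t^{(k+1)}-f_t^{(k)},\,s_t-s_{t-1}\big\rangle.$$

Split $(0,T]$ into the $m_k$ maximal intervals $(t_i,t_i']$ on which $f^{(k+1)}-f^{(k)}$ is constant. By Lemma 1, $\mathbb E\,m_k\le V2^{O(k+1)}$. By (7), the value on $(t_i,t_i']$ has oscillation at most $2\theta_k$ on $K_{t_i}$. We can thus apply Lemma 2 to each request sequence. Combining it with (6) and Jensen's inequality yields
$$V-1\le1+O\Big(\sum_{k\ge0}2^{-k}\sqrt{k+1+\log(2+V)}\Big)=O\big(\sqrt{\log(2+V)}\big).$$
Hence $V=O(1)$. ∎

### A.5 Proof of Proposition 5

**Sign vectors.** There is an absolute constant $c>0$ such that, for all large $n$, there are $m\ge cn$ vectors $h_1,\dots,h_m\in\{\pm1\}^n$ with
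$$\Big\|\sum_i\lambda_ih_i\Big\|_1\ge\frac n3\,|\lambda|\qquad(\lambda\in\mathbb R^m).$$
We recall the standard argument. Choose the signs at random and fix a unit vector $\lambda$. The coordinates of $\sum_i\lambda_ih_i$ are independent and subgaussian, with mean absolute value in $[1/\sqrt2,1]$ by Khintchine's inequality. So its $\ell_1$ norm lies in $[n/2,3n/2]$ except with probability $e^{-\Omega(n)}$. For small $c$, this holds simultaneously on a $1/10$-net of the sphere, which has at most $21^m$ points. On the whole sphere the norm is then at most $5n/3$, and hence at least $n/2-n/6$.

By the Hahn–Banach theorem, for every $\sigma\in\{\pm1\}^m$ there is $u\in[-1,1]^n$ with
$$\langle u,h_i\rangle=\sigma_i\,\frac{n}{3\sqrt m}\qquad(i\le m).\tag{8}$$

**One scale.** Fix $J$ and put $\zeta=(8J)^{-1/2}$. Stage $j\le J$ uses the $N_j\times N_j$ grid on the square, where $N_1$ is large and even, and $N_{j+1}$ is a large multiple of $2N_j$. Starting from $p_0=1$, we construct densities $p_j\ge0$ that are constant on the upper and lower halves of the cells of grid $j$ and satisfy
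$$\int_0^1p_j(\omega,b)\,db=1,\qquad\|p_j-1\|_{L^2}^2\le j\zeta^2\le\tfrac18.\tag{9}$$

Write $N=N_j$. The density $p_{j-1}$ is constant on the cells of grid $j$. By (9) and Chebyshev's inequality, $|p_{j-1}-1|\le1/2$ on at least $n=N^2/2$ of them. Select $n$ such cells by a fixed rule.

For a selected cell $x$, let $\chi_x$ be $+1$ on its upper half, $-1$ on its lower half, and 0 elsewhere. Let $\psi_x$ be $\chi_x$ times the distance to the boundary of the half-cell containing the point. Then
$$\int\psi_x=0,\qquad\int\psi_x\chi_x=c'N^{-3},$$
where $c'>0$ is an absolute constant.

Let $\sigma$ consist of the next $m$ signs of $\xi$, take $u$ from (8), and set
$$p_j=p_{j-1}+\zeta\sum_xu_x\chi_x,\qquad\varphi_i=\sum_xh_i(x)\psi_x\quad(i\le m).$$
The density stays nonnegative because $\zeta<1/2$. The increment integrates to zero on vertical lines, is orthogonal to $p_{j-1}-1$, and has $L^2$ norm at most $\zeta$. So (9) is preserved.

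Each $\varphi_i$ is 1-Lipschitz, vanishes on the boundary of the square, and depends only on the signs of earlier stages. By (8),
$$\sigma_i\int\varphi_i\,p_j=\frac{c'\zeta n}{3N^3\sqrt m}=:3c^{(j)}.$$
We assign the test function $\varphi_i$ and the margin $c^{(j)}\le1$ to the $i$th sign of this stage. The margin does not depend on $\xi$. Since $n=N^2/2$ and $m\ge cn$, the margins of the stage sum to $mc^{(j)}\ge c''\zeta$, for an absolute constant $c''>0$.

**All scales.** Later stages preserve the mass of every cell of grid $j+1$. They therefore change $\int\varphi_i\,p_j$ by at most $2/N_{j+1}$ in total, and we choose $N_{j+1}$ to make this at most $c^{(j)}$. Number all the signs consecutively. Then
$$\xi_t\int\varphi_{t,\xi}\,p_J\ge2c_t\quad\text{for all }t,\qquad\sum_tc_t\ge c''J\zeta=c''\sqrt{J/8}.$$
The last quantity exceeds $M$ for large $J$.

**Feedback rules.** Let $q(\omega,\cdot)$ be the quantile function of the probability density $p_J(\omega,\cdot)$. It depends on $\omega$ only through its column in grid $J$. Put $F(\omega)=q(\omega,R\omega\bmod1)$. As $R\to\infty$ through multiples of $N_J$, the law of $(\omega,F(\omega))$ converges in $\mathcal W_1$ to the measure with density $p_J$.

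Take $R$ large, and approximate $F$ in $L^1$ by a Lipschitz function $F_\xi:[0,1]\to[0,1]$. We can do this so that each of the finitely many test integrals changes by at most $\min_tc_t$ in total. The required inequalities follow. ∎
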